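# Multiscale LogDet Updates for On-line Learning and Compression of Euclidean Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the distances among $n$ unknown points of a Euclidean space from measurements that arrive one pair at a time, in any order. The loss is the squared logarithm of the ratio between prediction and measurement, truncated at one. We give a deterministic polynomial time update whose total loss is $O(L+n\log n)$, where $L$ is the loss of the best configuration of points in hindsight. The bound does not depend on the dimension, the range of the distances or the number of trials, and the term $n\log n$ is optimal. The update keeps two positive definite matrices per scale, so its predictions need not come from a single kernel. For exact measurements and $n^{-1/2}\le\varepsilon\le 1/10$, we show that the optimal number of mistakes at relative accuracy $\varepsilon$ is $\Theta(n\log n+n/\varepsilon^2)$; this upper bound uses an inefficient algorithm. With Bregman projections we prove that all distances can be reconstructed to relative accuracy $\varepsilon$ from $O(n/\varepsilon^2)$ suitably chosen ones. Finally, we obtain nearly linear mistake bounds for exact distances in $\ell_p$, for every fixed $1\le p<\infty$.

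## 1. Introduction

The geometry of a set of $n$ objects is often known only through measured distances between some of the pairs. Tsuda, Rätsch and Warmuth (2005) cast the prediction of the remaining distances as an on-line problem, and made it the main application of their *matrix exponentiated gradient* update. Their parameter is a kernel matrix of trace one, and on consistent data the total square loss is $O(\log n)$.

This guarantee says little about individual distances. With trace one, the average squared distance is $O(1/n)$, so missing a typical distance by a constant factor costs only $O(1/n^2)$. The bound therefore allows the learner to be wrong on every pair. Tsuda et al. also left open how to let the matrix grow as new objects arrive and how to cope with outliers, and they noted that no loss bounds were known for the *LogDet* divergence.

Loss bounds for LogDet updates were later given by Davis et al. (2007) and Jain et al. (2008). Hazan et al. (2012), Christiano (2014) and Herbster et al. (2020) showed that matrices of bounded max-norm can be learned at a cost nearly linear in $n$. All these results concern *additive* error. If they are used to resolve every distance, the cost grows with the *spread* $\Phi$, the ratio of the largest distance to the smallest. Yet a nearest neighbor rule depends on the smallest distances, and hierarchical data can have many scales.

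For *relative* error, the best bound that we can extract from the literature comes from compression. Indyk and Wagner (2022) encode all distances to within $1\pm\varepsilon$ in $O(\varepsilon^{-2}n\log n+n\log\log\Phi)$ bits. Halving over these encodings gives a learner with that many mistakes, but it takes exponential time and must know $\Phi$.

In this paper we show that Euclidean geometry alone suffices for efficient learning. Our *multiscale LogDet* update has total loss $O(L+n\log n)$ under a truncated relative loss, where $L$ is the loss of any configuration of points (Theorem 3.4). It need not know $n$, and each outlier adds only a constant to the bound. The term $n\log n$ cannot be improved (Theorem 3.5). The main step of the proof is geometric: any $n$ points can be described at *all* scales by kernel matrices whose traces sum to $O(n\log n)$.

We then turn to Bregman projection. We show that $O(n/\varepsilon^2)$ of the distances suffice to reconstruct all of them (Theorem 4.3). This gives a short proof of the theorem of Indyk and Wagner and extends its optimality down to $\varepsilon=n^{-1/2}$. It also determines the optimal number of on-line mistakes on exact data, which is the *sum* $n\log n+n/\varepsilon^2$ rather than the product (Theorem 4.5). Section 5 treats $\ell_p$ distances. To our knowledge, no earlier bound for learning distances to relative accuracy is both nearly linear in $n$ and independent of the spread.

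## 2. Preliminaries

We first fix the learning problem and then state two basic lemmas.

### 2.1 Distances and Losses

A *configuration* $x$ assigns distinct points $x_a$ of a Euclidean space, of any dimension, to $n\ge2$ objects. We write $\rho(a,b)=\|x_a-x_b\|$. The symbols $e_a$ denote orthonormal vectors, and $\log$ is the natural logarithm.

In trial $t$ the learner receives two different objects $a_t,b_t$, predicts $\hat y_t>0$, and then receives a label $y_t>0$. Its loss is
$$\ell(\hat y_t,y_t)=\min\{1,\ \log^2(\hat y_t/y_t)\}.$$
The loss of a configuration on the sequence $S$ of examples is $L_x(S)=\sum_t\ell(\rho(a_t,b_t),y_t)$. The labels are *exact* if $L_x(S)=0$ for some $x$. A trial is an *$\varepsilon$-mistake* if $|\log(\hat y_t/y_t)|>\varepsilon$. Running times count arithmetic operations and evaluations of elementary functions.

### 2.2 LogDet Divergence

For symmetric positive definite $d\times d$ matrices, the LogDet divergence is
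$$\Delta(U,W)=\operatorname{tr}(UW^{-1})-\log\det(UW^{-1})-d\ \ge\ 0 .$$
If $K\succeq0$, then $\det(I+KW^{-1})\ge1$, and so
$$\Delta(W+K,W)\le\operatorname{tr}(KW^{-1}).\tag{2.1}$$
For positive scalars,
$$\Delta(u,v)=\frac uv-\log\frac uv-1=\int_0^{v/u-1}\frac{s\,ds}{(1+s)^2},\tag{2.2}$$
which increases as $v$ moves away from $u$.

Let $q\neq0$, $v=q^\top Wq$ and $v'>0$. To *reset $W$ along $q$ to $v'$* is to replace it by
$$W'=W+\frac{v'-v}{v^2}\,Wqq^\top W .$$
This is the Bregman projection onto the constraint $q^\top W'q=v'$ (Kulis et al., 2009). Its progress towards any matrix depends on three scalars only.

**Lemma 2.1** *The matrix $W'$ is positive definite. For any $U\succ0$ and $u=q^\top Uq$,*
$$\Delta(U,W)-\Delta(U,W')=\Delta(u,v)-\Delta(u,v').$$

**Proof** By the Sherman–Morrison formula, $W'^{-1}=W^{-1}+(1/v'-1/v)qq^\top$. Also $\det W'/\det W=v'/v>0$. A rank one change can make at most one eigenvalue nonpositive, so $W'\succ0$. Both sides of the identity equal $u/v-u/v'+\log(v/v')$. ■

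In particular, if $1/v'=1/v+\alpha$ and $\alpha v\ge-1/2$, then
$$\Delta(u,v)-\Delta(u,v')=\log(1+\alpha v)-\alpha u\ \ge\ \alpha(v-u)-\alpha^2v^2.\tag{2.3}$$

### 2.3 Centers at All Scales

Given an ordering of the objects, let $c(a,r)$ be the first object in the closed ball of radius $r$ around $a$. For $k\in\mathbb Z$ put
$$\delta_k(a)=2^{-k}\rho\big(a,c(a,6\cdot2^k)\big),\qquad J=\lfloor2\log_2(n+1)\rfloor .$$
The next lemma uses the least-element lists of Cohen (1997). Related arguments underlie the partitions of Calinescu et al. (2005) and Fakcharoenphol et al. (2004), and the measured descent of Krauthgamer et al. (2005). The ordering appears only in our analysis.

**Lemma 2.2** *Every metric $\rho$ on $n$ objects admits an ordering such that, for every object $a$:*

1. *As $r$ ranges over $[0,\infty)$, $c(a,r)$ takes at most $J$ values, each on an interval.*
2. $\sum_{k\in\mathbb Z}\delta_k(a)^2\le48J$.
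3. *If $r=2^k$, $\delta_k(a)\le2$ and $\rho(a,b)\le2r$, then $c(b,4r)=c(a,6r)$. This includes the case $b=a$.*

**Proof** Take a uniformly random ordering. List the objects by distance from $a$, breaking ties in a fixed way. Call an entry a *record* if the ordering puts it before all previous entries of the list. Every $c(a,r)$ is a record, and once it is replaced it never returns.

The $i$-th entry is a record with probability $1/i$, independently over $i$. Hence the number $N$ of records satisfies $\mathbb E\,2^N=\prod_{i\le n}(1+1/i)=n+1$. Markov's inequality gives $\Pr[N>J]\le1/(n+1)$, and a union bound over $a$ proves part 1.

A record at distance $s>0$ can equal $c(a,6\cdot2^k)$ only if $2^k\ge s/6$. It therefore contributes at most $36(1+\frac14+\frac1{16}+\cdots)=48$ to the sum in part 2.

For part 3, the ball of radius $4r$ around $b$ contains $c(a,6r)$ and lies inside the ball of radius $6r$ around $a$. ■

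## 3. On-line Learning

We now present the multiscale update and prove matching upper and lower bounds on its loss.

### 3.1 Motivation of the Update

Consider the points $x_a=2^{-a}e_a$. They occupy $n$ scales, and a learner that pays for every object at every scale pays $n^2$. But at any one scale, among the points that have not already separated at larger scales, all but a few nearly coincide. The learner should assume that objects coincide until it sees evidence to the contrary.

We give each scale $r=2^k$ its own learner, responsible only for pairs at distance at most $r$. It estimates $g(y/r)$ for an increasing *link* function $g$. Except in Section 5 we use
$$g(s)=\tfrac15\big(1-e^{-s^2}\big).\tag{3.1}$$
The estimate is a difference of two quadratic forms, as in Hazan et al. (2012). Both matrices start at $I$, so all estimates start at zero. They are compared with matrices of the form $I+K$, an offset also used by Christiano (2014). By (2.1), the price of such a comparator is only $\operatorname{tr}K$.

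The prediction comes from the largest scale whose estimate is not small. When the label arrives, we can always name one scale that was responsible for the pair and whose error accounts for the loss. Only that scale is updated. This way of assigning blame resembles the learning of nested differences (Helmbold et al., 1990).

---

**Algorithm 1** The multiscale LogDet update, with link $g$ and $\eta=1/64$

Initialize $W_k^+=W_k^-=I$ for all $k\in\mathbb Z$.

For $t=1,2,\dots$:

1. Obtain the pair $(a_t,b_t)$ and set $q=e_{a_t}-e_{b_t}$.
2. For each $k$, let $v_k^\pm$ be $q^\top W_k^\pm q$ clipped to $[2,4]$, and let $s_k=v_k^+-v_k^-$.
3. Let $\hat k$ be the largest $k$ with $s_k\ge g(1/4)$. Predict $\hat y_t=2^{\hat k}g^{-1}(\min\{s_{\hat k},g(1)\})$. If there is no such $k$, set $\hat k=-\infty$ and predict $1$.
4. Obtain $y_t$. Set $\kappa=\max\{\hat k,\lceil\log_2y_t\rceil\}$, $z_t=g(y_t/2^\kappa)$ and $\omega_t=s_\kappa-z_t$.
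5. Reset $W_\kappa^\pm$ along $q$ to $\big(1/v_\kappa^\pm\pm\eta\,\omega_t\big)^{-1}$.

---

A scale that has never been updated has $s_k=0$ and need not be stored. A new object is added by padding the matrices with the identity. One trial takes $O(n^2+m)$ operations, where $m$ is the number of distinct values $\lceil\log_2y_t\rceil$ seen so far. For exact labels, $m\le n^2$.

### 3.2 Bounds for a Single Trial and a Single Scale

Throughout, $g$ is increasing and differentiable, with $g(0)=0$ and $g(1)\le1$. The first lemma shows that the updated scale accounts for the loss.

**Lemma 3.1** *Suppose that $s\,g'(s)\ge\gamma$ on $[1/(4e),1]$. Then in every trial*
$$|\omega_t|\ \ge\ \frac\gamma2\min\{1,|\log(\hat y_t/y_t)|\}.$$

**Proof** Let $s=y_t/2^\kappa\le1$. If $\kappa>\hat k$, then $s>1/2$ and $s_\kappa<g(1/4)$. Hence $|\omega_t|\ge g(1/2)-g(1/4)\ge\gamma\log2$.

If $\kappa=\hat k$, let $\hat s=\hat y_t/2^\kappa\in[1/4,1]$. Since $z_t\le g(1)$, we have $|\omega_t|\ge|g(\hat s)-g(s)|$. The interval between $\hat s$ and $s$ contains a subinterval adjacent to $\hat s$ whose logarithmic length is $\min\{1,|\log(\hat s/s)|\}$. This subinterval lies in $[1/(4e),1]$, and integrating $g'$ over it gives the claim. ■

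A *comparator* $f$ assigns to each object two vectors $f_a^+,f_a^-$ with $\|f_a^\pm\|^2\le1/2$. Its values and its cost are
$$f(a,b)=\|f_a^+-f_b^+\|^2-\|f_a^--f_b^-\|^2,\qquad \operatorname{cost}(f)=\sum_a\big(\|f_a^+\|^2+\|f_a^-\|^2\big).$$

**Lemma 3.2** *For any scale $k$ and any comparator $f$, summing over the trials in which scale $k$ is updated,*
$$\sum_t\omega_t^2\ \le\ 4\sum_t\big(f(a_t,b_t)-z_t\big)^2+256\operatorname{cost}(f).$$

**Proof** Let $U^\pm$ be $I$ plus the Gram matrix of the vectors $f_a^\pm$. By (2.1), the potential $\Delta(U^+,W_k^+)+\Delta(U^-,W_k^-)$ starts at no more than $\operatorname{cost}(f)$.

Fix a trial, and write $z^*=f(a_t,b_t)$ and $u^\pm=q^\top U^\pm q$. Then $u^\pm\in[2,4]$ and $u^+-u^-=z^*$. Clipping moves $q^\top W_k^\pm q$ towards $u^\pm$, so it does not increase the scalar divergence (2.2). Since $|\omega_t|\le3$ and $v_k^\pm\le4$, we may apply (2.3) with $\alpha=\pm\eta\omega_t$. By Lemma 2.1, the potential drops by at least
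$$\eta\omega_t(s_k-z^*)-32\eta^2\omega_t^2=\eta\Big(\tfrac12\omega_t^2-\omega_t(z^*-z_t)\Big)\ \ge\ \eta\Big(\tfrac14\omega_t^2-(z^*-z_t)^2\Big).$$
Summing over the trials and using the nonnegativity of the potential proves the lemma. ■

### 3.3 Relative Loss Bounds

It remains to find cheap comparators. The following lemma is the heart of the analysis.

**Lemma 3.3** *Let $g$ be the link (3.1). For every configuration of $n$ points there are comparators $f_k$, $k\in\mathbb Z$, such that*
$$f_k(a,b)=g\big(\rho(a,b)/2^k\big)\quad\text{whenever }\rho(a,b)\le2^{k+1},\qquad\text{and}\qquad\sum_{k\in\mathbb Z}\operatorname{cost}(f_k)\le16\,nJ .$$

The Gaussian kernel gives a comparator of cost $O(n)$ at each scale, which is too much. The saving comes from the freedom to assign arbitrary values to distant pairs. It lets us move all tight clusters to the origin at once, after which each object is expensive at only $O(\log n)$ scales. The proof is in Appendix A.

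**Theorem 3.4** *There is an absolute constant $C$ with the following property. For every sequence $S$ of examples involving $n$ objects and every configuration $x$ of these objects, Algorithm 1 with the link (3.1) satisfies*
$$\sum_t\ell(\hat y_t,y_t)\ \le\ C\,\big(L_x(S)+n\log n\big).\tag{3.2}$$

**Proof** Here $s\,g'(s)=\frac25s^2e^{-s^2}$. This is at most $1$ everywhere and at least $1/300$ on $[1/(4e),1]$. By Lemma 3.1, $\ell(\hat y_t,y_t)\le600^2\omega_t^2$.

Take the comparators of Lemma 3.3. Consider a trial that updates scale $\kappa$, and write $\rho=\rho(a_t,b_t)$. We claim that
$$\big(f_\kappa(a_t,b_t)-z_t\big)^2\le11\,\ell(\rho,y_t).$$
If $\rho\le2y_t$, then $\rho\le2^{\kappa+1}$. The difference on the left is then $g(\rho/2^\kappa)-g(y_t/2^\kappa)$, whose absolute value is at most $\min\{1,|\log(\rho/y_t)|\}$. If $\rho>2y_t$, then $\ell(\rho,y_t)\ge\log^22$, while the left side is at most $(2+\frac15)^2\le11\log^22$.

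Adding Lemma 3.2 over all scales gives $\sum_t\omega_t^2\le44L_x(S)+4096\,nJ$. ■

We note three consequences.

- If all but $N$ labels are exact, and those $N$ are arbitrary, then the algorithm makes $O((n\log n+N)/\varepsilon^2)$ $\varepsilon$-mistakes. This holds for all $\varepsilon\in(0,1]$ in the same run.
- Suppose the examples are drawn independently from any distribution. Then the predictor from a random one of the first $T$ trials has expected loss $O(\lambda+n\log n/T)$, where $\lambda$ is the expected loss of any fixed configuration.
- We may feed the algorithm $\sqrt{y_t}$ and square its predictions. The bound then holds, with another constant, against all metrics whose square root is Euclidean. These include tree metrics and the metrics of $\ell_p$ for $1\le p\le2$ (Schoenberg, 1938).

### 3.4 A Matching Lower Bound

**Theorem 3.5** *For $n\ge4$ and every learner, possibly randomized, there is a sequence with exact labels on which the expected number of predictions that are off by a factor of at least two is at least $n\lfloor\log_2n\rfloor/8$.*

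**Proof** Let $H=\lfloor\log_2n\rfloor-1$. Each object $a$ gets a string $\sigma_a\in\{0,1\}^H$. There are $2^H$ *anchors*, one for each string. The remaining objects, at least $n/2$ of them, get independent uniform strings. With orthonormal vectors indexed by strings and by objects, put
$$x_a=\sum_{i=1}^H4^{-i}e_{\sigma_a[1..i]}+4^{-H-1}e_a .$$
Two objects whose strings first differ at position $j$ are at a distance $\rho_j$ that depends only on $j$. Here $j=H+1$ for equal strings, and $\rho_{j+1}\le\rho_j/4$.

Treat each non-anchor $a$ in turn, starting with $i=1$. While $i\le H$, pair $a$ with the anchor that agrees with $\sigma_a$ before position $i$ and is zero from there on. The label is $\rho_j$, where $j$ is the position of the next one in $\sigma_a$, or $H+1$ if there is none. Continue with $i=j+1$.

When such a pair is presented, the $i$-th digit of $\sigma_a$ is independent of everything the learner has seen. The label is $\rho_i$ with probability $1/2$ and at most $\rho_i/4$ otherwise. So the prediction is off by a factor of at least two with probability at least $1/2$. The expected number of trials for $a$ is $(H+1)/2$. Averaging over the strings proves the theorem. ■

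## 4. Bregman Projection and Compression

We now assume that all distances are available and ask how few of them must be kept. The argument works for any rank one measurements of a positive semi-definite matrix.

### 4.1 Preliminaries

Let $q_1,\dots,q_m$ be known vectors that span $\mathbb R^d$. Let $U\succeq0$, and assume that every $\mu_j=q_j^\top Uq_j$ is positive. For distances, translate $x_n$ to the origin, let $U$ be the Gram matrix of the other $d=n-1$ points, and use the vectors $e_a-e_b$ with $e_n=0$. The $\mu_j$ are then the squared distances.

We need an initial matrix that is small on every measurement and yet close to $U$. Two published results provide it.

- (Kiefer and Wolfowitz, 1960.) For vectors $w_j$ spanning $\mathbb R^d$, there are $\lambda_j\ge0$ with sum $d$ such that $A=\sum_j\lambda_jw_jw_j^\top$ is invertible and $w_j^\top A^{-1}w_j\le1$ for all $j$.
- (Batson et al., 2012.) For any such sum there are $\lambda_j'\ge0$, at most $4d$ of them nonzero, with $A\preceq\sum_j\lambda_j'w_jw_j^\top\preceq9A$.

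**Lemma 4.1** *Let $\tilde\mu_j=2^{\lfloor\log_2\mu_j\rfloor}$. There is a* base list *of $13d$ indices, with repetitions allowed, such that $W_0=\big(\sum_{j\text{ in the list}}q_jq_j^\top/\tilde\mu_j\big)^{-1}$ exists and satisfies*
$$q_j^\top W_0q_j\le\mu_j\ \text{ for all }j,\qquad\Delta(W_0+U,W_0)\le26d .$$

**Proof** Apply the two results to $w_j=q_j/\sqrt{\mu_j}$. Since $w_j^\top Uw_j=1$, we have $\sum_j\lambda_j'\le9\operatorname{tr}(UA)=9d$. List each $j$ exactly $\lceil\lambda_j'\rceil$ times, and pad the list arbitrarily to length $13d$. Then $W_0^{-1}\succeq A$, which gives the first claim. Also $\operatorname{tr}(UW_0^{-1})=\sum_{j\text{ in the list}}\mu_j/\tilde\mu_j\le26d$, and (2.1) gives the second. ■

### 4.2 Convergence of the Projections

As in Section 3, we learn the shifted matrix $W_0+U$. Start with $W=W_0$, and estimate $\mu_j$ by
$$\hat\mu_j=q_j^\top(W-W_0)q_j .$$
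An *$\varepsilon$-step* chooses any $j$ with $|\hat\mu_j-\mu_j|\ge\varepsilon\mu_j$. It then resets $W$ along $q_j$ so that the new estimate is within $\varepsilon\mu_j/8$ of $\mu_j$.

**Lemma 4.2** *For $0<\varepsilon\le1$, at most $598\,d/\varepsilon^2$ $\varepsilon$-steps can be made.*

**Proof** Let $u=q_j^\top(W_0+U)q_j\in[\mu_j,2\mu_j]$. Let $v$ and $v'$ be the values of $q_j^\top Wq_j$ before and after the step. Then $|v/u-1|\ge\varepsilon/2$ and $|v'/u-1|\le\varepsilon/8$. By (2.2), $\Delta(u,v)\ge\varepsilon^2/18$ and $\Delta(u,v')\le\varepsilon^2/98$. By Lemma 2.1, $\Delta(W_0+U,W)$ drops by at least $\varepsilon^2/23$, and it starts at no more than $26d$. ■

**Theorem 4.3** *Fix $q_1,\dots,q_m$ spanning $\mathbb R^d$ and $0<\varepsilon\le1$. There is a decoder with the following property. For every $U\succeq0$ with all $\mu_j>0$, some list of at most $611\,d/\varepsilon^2$ entries $(j,\mu_j)$ is decoded into estimates with $|\hat\mu_j-\mu_j|\le\varepsilon\mu_j$ for all $j$.*

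*In particular, all squared distances of a configuration can be reconstructed to within $1\pm\varepsilon$ from a list of $O(n/\varepsilon^2)$ pairs and their distances. For $n^{-0.49}\le\varepsilon\le1/10$, every decoder needs lists of length $\Omega(n/\varepsilon^2)$.*

**Proof** Write down the base list. Then make $\varepsilon$-steps, each setting $\hat\mu_j=\mu_j$, for as long as possible, and record them. The decoder rebuilds $W_0$ and replays the steps. The lower bound is proved in Appendix B. ■

This is a sample compression scheme in the sense of Floyd and Warmuth (1995): the choice of the pairs carries information, as do their distances. Its length depends on neither the dimension nor the spread, and it has no factor $\log n$. If a kernel matrix is wanted, the decoder can choose any $U'\succeq0$ whose measurements are compatible with all the estimates. Such a matrix exists, because $U$ is one.

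### 4.3 Size in Bits

**Corollary 4.4** *Let $n^{-1/2}\le\varepsilon\le1/10$ and $\Phi\ge4$. For configurations with all distances in $[1,\Phi]$, the number of bits needed in the worst case to recover every squared distance to within $1\pm\varepsilon$ is*
$$\Theta\big(\varepsilon^{-2}n\log(2+\varepsilon^2n)+n\log\log\Phi\big).$$

For $\varepsilon\ge n^{-0.49}$ this is the theorem of Indyk and Wagner (2022), with a different proof. For smaller $\varepsilon$, the first term has the form that Alon and Klartag (2017) obtained for additive error. The proof is in Appendix B.

### 4.4 The Optimal Number of Mistakes

A sketch needs $\log n$ bits to name each pair, but an on-line learner is given the pairs for free. It only has to guess the base list, and this separates the two terms of the mistake bound.

**Theorem 4.5** *Let $n^{-1/2}\le\varepsilon\le1/10$. There is a deterministic learner, which knows $n$ and $\varepsilon$ and is not efficient, that makes $O(n\log n+n/\varepsilon^2)$ $\varepsilon$-mistakes on every sequence with exact labels. Every learner makes $\Omega(n\log n+n/\varepsilon^2)$ $\varepsilon$-mistakes in expectation on some such sequence.*

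The proof is in Appendix C. Its main task is to avoid guessing the magnitudes in the base list, which are unbounded.

## 5. Distances in $\ell_p$

For $p>2$ the Gaussian kernel is no longer available. Lemma 2.2, however, holds in every metric space, and an approximate substitute for the kernel is enough.

**Theorem 5.1** *For every $1\le p<\infty$ there is a constant $c_p$ with the following property. Given $n$ and $0<\varepsilon\le1/2$, a polynomial time learner makes at most*
$$n\,\big(\log(2n)/\varepsilon\big)^{c_p}$$
*$\varepsilon$-mistakes on any sequence labeled by the exact distances among $n$ distinct points of $\ell_p$.*

The learner is Algorithm 1 with a power link, updated only on $\varepsilon$-mistakes. The proof is in Appendix D. If we cycle through all pairs until no mistake remains, the recorded mistakes form a list of the same length from which all distances can be reconstructed.

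The restriction to finite $p$ is necessary. Any assignment of the distances $1$ and $2$ to the pairs is a metric, and hence embeds in $\ell_\infty$. A random assignment forces $\Omega(n^2)$ mistakes in expectation for $\varepsilon\le1/3$.

## 6. Summary and Discussion

We showed that Euclidean distances can be learned on-line to relative accuracy with total loss $\Theta(n\log n)$ on exact data, whatever the dimension, the spread and the order of the pairs. The update accepts new objects as they arrive and tolerates outliers. The same projections compress a configuration to a linear number of its distances.

We have not optimized the constants, which are large, and three questions remain open.

1. Algorithm 1 combines several kernels, and its predictions need not form a metric. We do not know whether an efficient learner that commits to a single kernel matrix before each trial can achieve (3.2).
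2. The efficient mistake bound $O(\varepsilon^{-2}n\log n)$ is optimal for constant $\varepsilon$, but exceeds the bound of Theorem 4.5 for small $\varepsilon$. We do not know whether this gap is computationally necessary.
3. The loss of the comparison configuration enters (3.2) with a constant factor. We have not obtained the factor one.

## Appendix A. Proof of Lemma 3.3

Use the ordering of Lemma 2.2. Fix $k$, and write $r=2^k$ and $\delta_a=\delta_k(a)$. The Gaussian kernel is positive definite (Schoenberg, 1938), so there are unit vectors $\phi_a$ with $\langle\phi_a,\phi_b\rangle=\exp(-\rho(a,b)^2/r^2)$. Define
$$\zeta_a=\phi_a-\phi_{c(a,4r)},\qquad \tau_a=\tfrac12\|\zeta_a\|^2,$$
$$D_{ab}=\tfrac12\|\phi_a-\phi_b\|^2=5g(\rho(a,b)/r),\qquad Z_{ab}=\tfrac12\|\zeta_a-\zeta_b\|^2 .$$

Either $c(a,4r)=c(a,6r)$, or the latter is farther than $4r$ from $a$. In both cases $\rho(a,c(a,4r))\le\delta_ar$. Since $1-e^{-s}\le\min\{1,s\}$, we get $\tau_a\le\min\{1,\delta_a^2\}$.

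Let $\chi_a=1$ if $\delta_a>2$, and $\chi_a=0$ otherwise. Then $\chi_a\le\delta_a^2/4$.

Suppose that $\rho(a,b)\le2r$ and $\chi_a=0$. By part 3 of Lemma 2.2, $c(a,4r)=c(b,4r)$, and hence $Z_{ab}=D_{ab}$. By symmetry the same holds if $\chi_b=0$. Therefore
$$D_{ab}=Z_{ab}+\chi_a\chi_b(D_{ab}-Z_{ab})\qquad\text{whenever }\rho(a,b)\le2r.\tag{A.1}$$

To represent the last term, put
$$u_a=\chi_a\big(\phi_a,\ \zeta_a,\ 1,\ \tfrac12-\tau_a\big),\qquad v_a=\chi_a\big(-\phi_a,\ \zeta_a,\ \tfrac12-\tau_a,\ 1\big).$$
Then $\langle u_a,v_b\rangle=\chi_a\chi_b(D_{ab}-Z_{ab})$ for all $a,b$. This expression is symmetric and vanishes for $a=b$, so it also equals $-\frac12\langle u_a-u_b,v_a-v_b\rangle$. We now use the polarization identity
$$-\tfrac12\langle u,v\rangle=\tfrac18\|u-v\|^2-\tfrac18\|u+v\|^2\tag{A.2}$$
and define $f_k$ by
$$f_a^+=\frac1{\sqrt5}\Big(\frac{\zeta_a}{\sqrt2},\ \frac{u_a-v_a}{\sqrt8}\Big),\qquad f_a^-=\frac{u_a+v_a}{\sqrt{40}} .$$
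By (A.1) and (A.2), $f_k(a,b)=D_{ab}/5=g(\rho(a,b)/r)$ whenever $\rho(a,b)\le2r$.

The vectors $u_a$ and $v_a$ are orthogonal, and each has squared norm at most $\frac{17}4\chi_a$. Hence
$$\|f_a^+\|^2\le\tfrac15\big(\tau_a+\tfrac{17}{16}\chi_a\big)\le\tfrac12,\qquad\|f_a^-\|^2\le\tfrac{17}{80}\chi_a\le\tfrac12 .$$
So $f_k$ is a comparator. The sum of the two bounds is at most $\frac15(1+\frac{17}{32})\delta_a^2\le\delta_a^2/3$. Summing over $a$ and $k$ with part 2 of Lemma 2.2 gives a total cost of at most $16nJ$. ■

## Appendix B. Proof of Corollary 4.4 and of the Lower Bound in Theorem 4.3

**Upper bound.** The sketch has two parts.

The first part is the base list with the values $\tilde\mu_j$, followed by a maximal sequence of $\frac12$-steps. In these steps $\mu_j$ is rounded to relative error $1/16$. This part has $O(n)$ entries of $O(\log n+\log\log\Phi)$ bits each. It gives the decoder $W_0$ and estimates $\bar\mu_j\in[\mu_j/2,3\mu_j/2]$ for all $j$.

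For the second part, restart from $W=W_0$. While some $j$ has $|\hat\mu_j-\mu_j|>\varepsilon\mu_j$, add $\alpha q_jq_j^\top$ to $W^{-1}$. Here $|\alpha|=\varepsilon/(36\bar\mu_j)$, and $\alpha$ has the sign of $\hat\mu_j-\mu_j$. Thus $\varepsilon/54\le|\alpha|\mu_j\le\varepsilon/18$.

Define $u$ and $v$ as in Lemma 4.2. If $\alpha<0$, then $v<2\mu_j$, so $W$ stays positive definite. The progress is $\log(1+\alpha v)-\alpha u$. By monotonicity in $v$, it is at least its value at $v_0=u+\operatorname{sign}(\alpha)\varepsilon\mu_j\in(0,3\mu_j]$. By (2.3), that value is at least
$$|\alpha|\mu_j\big(\varepsilon-9|\alpha|\mu_j\big)\ge\varepsilon^2/108 .$$
So there are at most $M=\lceil2808\,n/\varepsilon^2\rceil$ steps.

The final matrix depends only on the multiset of signed indices used. There are at most $\binom{n^2+M}{M}$ such multisets, so $O(\varepsilon^{-2}n\log(2+\varepsilon^2n))$ bits describe it. This term also dominates $n\log n$.

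**Lower bounds.** We use the sparse vectors of Larsen and Nelson (2017). Assume for simplicity that $n$ is even, and let $D=\lfloor1/(100\varepsilon^2)\rfloor$. Take the points $e_1,\dots,e_{n/2}$. For each other object $a>n/2$, choose a $D$-element set $S_a\subseteq\{1,\dots,n/2\}$ and put
$$x_a=e_a+D^{-1/2}\sum_{i\in S_a}e_i .$$
All distances lie in $[1,2]$. The squared distance from $x_a$ to $e_i$ is $3-2/\sqrt D$ if $i\in S_a$, and $3$ otherwise. Estimates to within $1\pm\varepsilon$ therefore determine all the sets $S_a$. This requires
$$\tfrac n2\log_2\tbinom{n/2}{D}=\Omega\big(\varepsilon^{-2}n\log(2+\varepsilon^2n)\big)$$
bits.

In this family the distances take at most $D+4$ values, so a list entry has at most $n^3$ possibilities. For $\varepsilon\ge n^{-0.49}$, lists of length $\Omega(n/\varepsilon^2)$ are thus needed.

Finally, consider $x_1=0$ and $x_a=2^{i_a}e_a$ for $a>1$, with integers $0\le i_a<\lfloor\log_2\Phi\rfloor$. The estimates determine every $i_a$, which requires $\Omega(n\log\log\Phi)$ bits. ■

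## Appendix C. Proof of Theorem 4.5

**Lower bound.** Theorem 3.5 gives the term $n\log n$. For the other term, let $D=\lfloor1/(100\varepsilon^2)\rfloor\le n/100$. Take the points $e_1,\dots,e_D$, and for $a>D$ put $x_a=e_a+D^{-1/2}\sum_{i\le D}\sigma_{ai}e_i$ with independent uniform signs $\sigma_{ai}$.

Present each pair $(a,i)$ once. Its squared distance is $3-2\sigma_{ai}/\sqrt D$. The logarithms of the two possible distances differ by at least $2/(3\sqrt D)>2\varepsilon$. So each of these $D(n-D)$ trials is an $\varepsilon$-mistake with probability at least $1/2$.

**Upper bound.** We first describe an expert that receives $O(n\log n)$ bits of advice.

Sort the edges of a minimum spanning tree of the configuration by length. Cut the sorted list into *groups* wherever two consecutive lengths differ by a factor larger than $R=1000n/\varepsilon$. Let group $i$ have $d_i$ edges, so that $\sum_id_i=n-1$. Assign each pair $(a,b)$ to the group of the longest edge on its tree path. The distance $\rho(a,b)$ is at least the length of that edge and at most $n$ times that length.

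For group $i$, consider the connected components formed by the edges of the earlier groups. Let $\bar a$ be the object of smallest index in the component of $a$. For a pair in group $i$, the triangle inequality gives
$$|\rho(\bar a,\bar b)-\rho(a,b)|\le(2n/R)\,\rho(a,b).$$
Thus $\mu=\rho(\bar a,\bar b)^2$ satisfies $|\rho(a,b)^2-\mu|\le\varepsilon\mu/32$. The vectors $e_{\bar a}-e_{\bar b}$ of group $i$ span a space of dimension $d_i$. Apply Lemma 4.1 in this space.

The advice consists of the tree, its groups, and the base list of every group. For each entry of a base list, it also contains the integer $\lfloor\log_2\mu\rfloor-\lfloor\log_2y^2\rfloor$, where $y$ is the first label of that group in the sequence. Distances within a group differ by a factor of at most $nR^n$. So these integers have $O(\log n)$ bits, and the advice has $O(n\log n)$ bits in all.

After the first trial of a group, the expert can compute the matrix $W_0$ of that group. From then on it predicts $\sqrt{\hat\mu}$, or $1$ if $\hat\mu\le0$. Whenever $|\hat\mu-y_t^2|>\varepsilon y_t^2/2$, it resets its estimate to $y_t^2$. Each such reset is an $(\varepsilon/4)$-step, and the remaining trials are not $\varepsilon$-mistakes. By Lemma 4.2, the expert makes $M^*=\sum_i(1+O(d_i/\varepsilon^2))=O(n/\varepsilon^2)$ $\varepsilon$-mistakes.

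Now run one expert for each of the $N=2^{O(n\log n)}$ advice strings, letting those with malformed advice predict $1$. Following Littlestone and Warmuth (1994), start with unit weights, predict a weighted median, and halve the weight of every expert that makes an $\varepsilon$-mistake. When the median makes an $\varepsilon$-mistake, so do experts with at least half of the total weight. After $M$ such mistakes, $2^{-M^*}\le N(3/4)^M$. Hence $M=O(\log N+M^*)$. ■

## Appendix D. Proof of Theorem 5.1

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $p$. We use the ordering of Lemma 2.2 and an accuracy parameter $\xi\in(0,1/2]$, to be fixed at the end.

**Step 1: the unit ball.** Let $0<\theta\le1/2$. We construct maps $u,v$ from the unit ball of $\ell_p$ into a Hilbert space, with squared norms at most $C\theta^{-p-2}$, such that
$$\big|\langle u(x),v(x')\rangle-\|x-x'\|_p^p\big|\le C\theta.\tag{D.1}$$

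Round every coordinate towards zero to the grid $\Lambda=\{0\}\cup\{\pm(1+\theta)^i:i\in\mathbb Z\}$. This changes $\|x-x'\|_p^p$ by at most $C\theta$, so we may assume that the coordinates lie in $\Lambda$.

Let $h(s,t)=|s-t|^p-|s|^p-|t|^p$. By the mean value theorem,
$$|h(s,t)|\le C\max\{|s|,|t|\}^{p-1}\min\{|s|,|t|\}.$$
Let $\tilde h(s,t)=h(s,t)$ if $s,t\ne0$ and $\theta\le|s/t|\le1/\theta$, and let $\tilde h(s,t)=0$ otherwise. Then $|h-\tilde h|\le C\theta(|s|^p+|t|^p)$.

For $s,t\in\Lambda$, define
$$u_0(s)=|s|^{p/2}e_s,\qquad v_0(t)=\sum_{s\in\Lambda\setminus\{0\}}\tilde h(s,t)\,|s|^{-p/2}e_s ,$$
so that $\langle u_0(s),v_0(t)\rangle=\tilde h(s,t)$. The sum has $O(\theta^{-2})$ nonzero terms, each of squared norm at most $C\theta^{-p}|t|^p$.

Let $u(x)$ be the direct sum of $u_0$ over the coordinates of $x$, followed by $(\|x\|_p^p,1)$. Let $v(x')$ be the direct sum of $v_0$ over the coordinates of $x'$, followed by $(1,\|x'\|_p^p)$. These maps satisfy (D.1) and the norm bound.

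**Step 2: all close pairs.** Fix a scale $k$, and take $2^k$ as the unit of length. Let $R=2J$. By part 1 of Lemma 2.2, each object $a$ has an odd $j(a)<R$ with $c(a,j(a)-1)=c(a,j(a)+1)$. The ball of radius $j(a)$ around any $b$ with $\rho(a,b)\le1$ lies between these two balls. Hence $c(b,j(a))=c(a,j(a))$ for all such $b$.

We use one block of coordinates for each odd $j<R$. Let $v_b$ have $R^{p/2}v\big((x_b-x_{c(b,j)})/R\big)$ in block $j$. Let $u_a$ have $R^{p/2}u\big((x_a-x_{c(a,j(a))})/R\big)$ in block $j(a)$, and zeros elsewhere. With $\theta=\xi/(CR^p)$, (D.1) gives
$$|\langle u_a,v_b\rangle-\rho(a,b)^p|\le\xi\qquad\text{whenever }\rho(a,b)\le1,\tag{D.2}$$
including the case $a=b$. The squared norms of these vectors are at most $(R/\xi)^C$.

**Step 3: a cheap comparator.** Let $\chi_a=1$ if $\delta_k(a)>\xi$, and $\chi_a=0$ otherwise. Let $\beta_a=\rho(a,c(a,4))^p\le4^p$, and put
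$$u_a'=\chi_a(u_a,\ 1,\ -\beta_a),\qquad v_a'=\chi_a(v_a,\ -\beta_a,\ 1).$$
We claim that whenever $\rho(a,b)\le1$,
$$-\tfrac12\langle u_a'-u_b',\,v_a'-v_b'\rangle=\rho(a,b)^p+O(\xi).\tag{D.3}$$
There are three cases, up to symmetry.

- If $\chi_a=\chi_b=1$, the last two coordinates contribute nothing, and (D.2) gives the claim.
- If $\chi_a=0$ and $\chi_b=1$, the left side is $\beta_b+O(\xi)$. By part 3 of Lemma 2.2, $c(b,4)=c(a,6)$, which is within $\xi$ of $a$. So $\beta_b=\rho(a,b)^p+O(\xi)$.
- If $\chi_a=\chi_b=0$, the left side vanishes. By part 3 of Lemma 2.2, $c(a,6)=c(b,4)=c(b,6)$, so $\rho(a,b)\le2\xi$.

Let $\Gamma=(R/\xi)^{O(1)}\ge1$ be an upper bound on the squared norms of all $u_a'$ and $v_a'$ that depends only on $n$, $\xi$ and $p$. Put $f_a^\pm=(u_a'\mp v_a')/\sqrt{8\Gamma}$. This defines a comparator $f_k$ of cost at most $\sum_a\chi_a$. By (A.2) and (D.3), it agrees with the link $g(s)=s^p/\Gamma$ to within $O(\xi/\Gamma)$ on all pairs at distance at most $2^k$. By part 2 of Lemma 2.2, the costs over all scales sum to at most $48nJ/\xi^2$.

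**Step 4: counting mistakes.** Run Algorithm 1 with this link, updating only on $\varepsilon$-mistakes. Lemma 3.1 applies with $\gamma=(4e)^{-p}/\Gamma$, so every update has $|\omega_t|\ge\gamma\varepsilon/2$.

The labels are exact, so an update at scale $\kappa$ concerns a pair at distance at most $2^\kappa$. Choose $\xi$ to be a sufficiently small multiple of $\varepsilon$, depending only on $p$. Then the error $O(\xi/\Gamma)$ of the comparator is at most $\gamma\varepsilon/8$. If there are $M$ updates, adding Lemma 3.2 over the scales gives
$$\frac{M\gamma^2\varepsilon^2}4\ \le\ \frac{M\gamma^2\varepsilon^2}{16}+256\cdot\frac{48\,nJ}{\xi^2}.$$
Hence $M\le n(\log(2n)/\varepsilon)^{c_p}$ for a suitable constant $c_p$. ■

## References

N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *Proceedings of FOCS*, 2017.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

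G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2), 2005.

P. Christiano. Online local learning via semidefinite programming. In *Proceedings of STOC*, 2014.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 1997.

J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *Proceedings of ICML*, 2007.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21, 1995.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Proceedings of COLT*, 2012.

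D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. In *Advances in Neural Information Processing Systems*, 2020.

P. Indyk and T. Wagner. Optimal (Euclidean) metric compression. *SIAM Journal on Computing*, 51(3), 2022.

P. Jain, B. Kulis, I. S. Dhillon, and K. Grauman. Online metric learning and fast similarity search. In *Advances in Neural Information Processing Systems*, 2008.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: A new embedding method for finite metrics. *Geometric and Functional Analysis*, 15, 2005.

B. Kulis, M. A. Sustik, and I. S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *Journal of Machine Learning Research*, 10, 2009.

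K. G. Larsen and J. Nelson. Optimality of the Johnson-Lindenstrauss lemma. In *Proceedings of FOCS*, 2017.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.

K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.
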